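\documentclass[11pt,a4paper]{article}
\usepackage[utf8]{inputenc}
\usepackage{a4wide,amsmath,amssymb,amsthm}
\usepackage{algorithm,algpseudocode}

\newtheorem{de}{Definition}
\newtheorem{nota}[de]{Notation}
\newtheorem{lemma}[de]{Lemma}
\newtheorem{theo}[de]{Theorem}
\newtheorem{cor}[de]{Corollary}
\newtheorem{remark}[de]{Remark}
\newtheorem{example}[de]{Example}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\zR}{z^{\mathrm{R}}}
\newcommand{\nom}{\hat{c}}
\newcommand{\bd}{\bar{\delta}}
\newcommand{\unit}{\mathbf{e}}

\title{Multi-objective minmax robust combinatorial optimization with the fewest deterministic subproblems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Raith, Schmidt, Sch\"obel and Thom solve combinatorial problems with $n$ elements, $k\geq 2$ objectives and cardinality-constrained uncertainty by means of up to $\prod_{i=1}^k(\lceil (n-\Gamma_i)/2\rceil+1)$ deterministic $k$-objective subproblems. We improve this result in two ways. First, we determine for every uncertainty set the exact number of subproblems needed if they keep the feasible set and take their costs from the given intervals. This lowers the exponent or the leading constant for several classes of instances, and shows that the product is asymptotically optimal in the worst case if and only if all $\Gamma_i\geq 2k-1$. Second, we show that one deterministic $k$-objective subproblem suffices if elements may be combined in series and in parallel, as in the shortest path problem. For fixed $\varepsilon>0$ it has $O(kn^{1+\varepsilon})$ elements, its costs grow only by a factor polynomial in $n$ and $k$, and its non-dominated vectors are exactly the robust non-dominated vectors and $k$ known vectors. We also answer a question of Raith et al.: the robust single-source shortest path problem has no output-polynomial algorithm unless $\mathrm{P}=\mathrm{NP}$.
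\end{abstract}

\section{Robust efficiency and deterministic subproblems}\label{sec_intro}

\subsection{Introduction}

Planning problems often have several objectives whose coefficients are known only up to an interval. Under the cardinality-constrained uncertainty of Bertsimas and Sim \cite{BS03}, a solution is protected against all scenarios in which at most $\Gamma$ of the $n$ coefficients exceed their nominal values. An attraction of this model is that the robust problem can be handed to a solver for the deterministic problem. It is then natural to ask how often the solver has to be called.

For one objective, $n+1$ calls suffice \cite{BS03}. This was lowered in \cite{PL07,ALT13}, and then to $\lceil (n-\Gamma)/2\rceil+1$ by Lee and Kwon \cite{LK14}. B\"using et al.\ \cite{BGK23} discard further subproblems within a branch and bound algorithm. Related decompositions exist for knapsack uncertainty \cite{Pos18} and for min-max-min robustness, where Tan and Gao \cite{TG26} also bound the size of a fixed list of subproblems from below.

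For $k\geq2$ objectives, minmax robust efficiency goes back to \cite{KL12,EIS14}, and scalarization methods are studied in \cite{SST19}. Raith et al.\ \cite{RSST} prove that their Deterministic Subproblems Algorithm (DSA) finds a complete set of robust efficient solutions with at most
\begin{equation}\label{eq_product}
 \Pi:=\prod_{i=1}^k\left(\left\lceil\frac{n-\Gamma_i}{2}\right\rceil+1\right)
\end{equation}
deterministic $k$-objective subproblems. Objectives that share both the bound $\Gamma_i$ and the order of the interval lengths contribute only one factor. Their second method, the bottleneck approach, solves one problem, but that problem has $\sum_i(\Gamma_i+1)$ objectives, of which only $k$ are sums. Both methods produce a superset that has to be filtered. We know of no later improvement of~\eqref{eq_product}.

This paper contains two improvements.
\begin{enumerate}
\item The number $\Pi$ can be replaced by the piercing number $\tau\leq\Pi$ of a family of boxes, and $\tau$ is optimal for every uncertainty set, even among adaptive algorithms that choose arbitrary costs from the intervals (Theorem~\ref{theo_tau}). We give a closed formula for $\tau$ for a common element order and arbitrary $\Gamma_i$ (Theorem~\ref{theo_common}). For arbitrary orders we decide when $\Pi$ is asymptotically optimal (Theorem~\ref{theo_worst}).
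\item By these results, about $(n/2)^k$ subproblems of the kind used by DSA can be necessary. If we may replace elements by series and parallel combinations of elements, then \emph{one} subproblem with $k$ sum objectives suffices for every instance (Theorem~\ref{theo_single}). Its size is almost linear in $n$ and linear in $k$, and it has only $k$ superfluous non-dominated vectors. For the shortest path problem it is again a shortest path problem (Corollary~\ref{cor_path}).
\end{enumerate}
The first result saves subproblems of the same form as those of DSA. The second is a reduction: it bounds the number, size and output of the deterministic problems, and we do not claim that a particular solver runs faster on its result.

The rest of Section~\ref{sec_intro} fixes the notation. Sections~\ref{sec_dsa} and~\ref{sec_single} present the two approaches. Section~\ref{sec_compare} compares them with those of \cite{RSST} and settles the question on the single-source problem raised there.

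\subsection{Multi-objective problems with cardinality-constrained uncertainty}

Vectors are compared entrywise, $\unit_i$ is the $i$-th unit vector and $x^+:=\max\{x,0\}$. A vector $y$ \emph{dominates} $y'$ if $y\leq y'$ and $y\neq y'$. A feasible solution of a minimization problem is \emph{efficient}, and its objective vector \emph{non-dominated}, if no feasible objective vector dominates it. A set of efficient solutions is \emph{complete} if it attains every non-dominated vector.

\begin{de}
An \emph{instance} $(E,Q,\nom,\delta,\Gamma)$ consists of a set $E$ of $n\geq2$ elements, a family $Q\subseteq2^E$ of feasible solutions, nominal costs $\nom_{e,i}$, interval lengths $\delta_{e,i}\geq0$ and integers $1\leq\Gamma_i\leq n$, for $e\in E$ and $i=1,\dots,k$, where $k\geq2$. A \emph{scenario} is a choice of costs $c_{e,i}\in[\nom_{e,i},\nom_{e,i}+\delta_{e,i}]$ in which, for each $i$, at most $\Gamma_i$ costs are not nominal. Let $\zR_i(q)$ be the maximum of $\sum_{e\in q}c_{e,i}$ over all scenarios. The efficient solutions of $\min_{q\in Q}\zR(q)$ are called \emph{robust efficient}.
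\end{de}

All data are rational. An objective without uncertainty is modelled by zero interval lengths. An element is \emph{certain} if all its interval lengths are zero.

\begin{nota}
For each $i$ we fix an order of $E$ by non-increasing $\delta_{e,i}$, called \emph{order $i$}. Let $\bd^i(a)$ be the interval length at position $a\in\{1,\dots,n\}$, and $\bd^i(n+1):=0$. For $q\subseteq E$ let $p^i_j(q)$ be the position of the $j$-th element of $q$ in order $i$, with $p^i_j(q):=n+1$ for $j>|q|$.
\end{nota}

In the worst case the $\Gamma_i$ longest intervals in $q$ are used fully, so
\[
 \zR_i(q)=\sum_{e\in q}\nom_{e,i}+f_i(q),\qquad\text{where } f_i(q):=\sum_{j=1}^{\Gamma_i}\bd^i\bigl(p^i_j(q)\bigr).
\]

\subsection{Example: Shortest paths}

Let $E$ be the edge set of a directed graph $G=(V,E)$, parallel edges being allowed, and let $Q$ be the set of simple paths from a node $s$ to a node $t$. As in \cite{RSST}, we assume conservative costs. In particular, no cycle has negative nominal cost in any objective.

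\section{Algorithms with few deterministic subproblems}

\subsection{DSA with an optimal set of subproblems}\label{sec_dsa}

We first characterize the optimal number of subproblems (Section~\ref{sec_tau}). We then evaluate it for equal or similar element orders (Section~\ref{sec_common}) and for arbitrary orders (Section~\ref{sec_worst}).

\subsubsection{The optimal number of subproblems}\label{sec_tau}

For a threshold vector $\theta\in\R^k_{\geq0}$, DSA considers the problem
\[
 (\mathcal P(\theta))\quad\min_{q\in Q}g^\theta(q),\qquad
 g^\theta_i(q):=\Gamma_i\theta_i+\sum_{e\in q}\bigl(\nom_{e,i}+(\delta_{e,i}-\theta_i)^+\bigr).
\]
Up to a constant, this is a deterministic problem with $k$ sum objectives.

\begin{de}
The \emph{box} of a set $q\subseteq E$ is
\[
 B(q):=\prod_{i=1}^k\Bigl[\bd^i\bigl(p^i_{\Gamma_i+1}(q)\bigr),\ \bd^i\bigl(p^i_{\Gamma_i}(q)\bigr)\Bigr].
\]
A \emph{piercing set} is a set $\Theta\subseteq\R^k_{\geq0}$ that meets $B(q)$ for every $q\subseteq E$. Its least possible size is denoted by $\tau=\tau(\delta,\Gamma)$. A position vector $l\in\{1,\dots,n+1\}^k$ \emph{serves} $q$ if
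\begin{equation}\label{eq_serve}
 p^i_{\Gamma_i}(q)\leq l_i\leq p^i_{\Gamma_i+1}(q)
\end{equation}
holds for all $i$. In that case $(\bd^1(l_1),\dots,\bd^k(l_k))\in B(q)$.
\end{de}

Adding certain elements to $E$ changes neither the family of boxes nor $\tau$. The next lemma is known for one objective; see \cite{BS03,LK14,BGK23}.

\begin{lemma}\label{lemma_box}
For $\theta\geq0$ we have $g^\theta(q)\geq\zR(q)$, with equality if and only if $\theta\in B(q)$.
\end{lemma}
\begin{proof}
With $x_j:=\bd^i(p^i_j(q))$ we have
$g^\theta_i(q)-\zR_i(q)=\sum_{j\leq\Gamma_i}(\theta_i-x_j)^++\sum_{j>\Gamma_i}(x_j-\theta_i)^+$.
\end{proof}

Lee and Kwon \cite{LK14} observed that every second position can be skipped. We need a version of this fact that treats two consecutive values of $\Gamma_i$ together.

\begin{lemma}\label{lemma_round}
Let $\gamma\geq1$ and $\Gamma_i\in\{\gamma,\gamma+1\}$. If $|q|\leq\gamma$, then $l_i=n+1$ satisfies~\eqref{eq_serve}. Otherwise $l_i=\Gamma_i+1+2t^i_\gamma(q)$ satisfies~\eqref{eq_serve}, where
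\[
 t^i_\gamma(q):=\left\lfloor\frac{p^i_{\gamma+1}(q)-\gamma-1}{2}\right\rfloor\in\left\{0,\dots,\left\lceil\frac{n-\gamma}{2}\right\rceil-1\right\}.
\]
\end{lemma}
\begin{proof}
In the first case $p^i_{\Gamma_i+1}(q)=n+1$. In the second, put $a:=\gamma+1+2t^i_\gamma(q)$. Then $p^i_{\gamma+1}(q)\in\{a,a+1\}$ and $p^i_{\gamma+1}(q)\leq n$. Hence $p^i_\gamma(q)\leq a\leq p^i_{\gamma+1}(q)\leq a+1\leq p^i_{\gamma+2}(q)$.
\end{proof}

Taking $\gamma=\Gamma_i$ for each $i$ shows that every $q$ is served by a point of the \emph{grid} $L_1\times\dots\times L_k$, where $L_i$ consists of $n+1$ and the positions $\Gamma_i+1,\Gamma_i+3,\dots$ up to $n$. The grid has $\Pi$ points, so $\tau\leq\Pi$. Algorithm~\ref{alg_dsa} uses an arbitrary piercing set in place of the grid.

\begin{algorithm}
\caption{DSA on a piercing set (based on \cite{RSST})}\label{alg_dsa}
\begin{algorithmic}[1]
\Require an instance $(E,Q,\nom,\delta,\Gamma)$ and a piercing set $\Theta$
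\Ensure a complete set of robust efficient solutions
\State Compute a complete set $X^\theta$ of efficient solutions of $(\mathcal P(\theta))$ for each $\theta\in\Theta$.
\State Return the members of $\bigcup_\theta X^\theta$ that no other member dominates with respect to $\zR$.
\end{algorithmic}
\end{algorithm}

\begin{de}
An \emph{interval algorithm} is a deterministic algorithm that knows $(E,\nom,\delta,\Gamma)$ and accesses $Q$ only through subproblems. In each subproblem it chooses costs $c$ with $\nom\leq c\leq\nom+\delta$, which may depend on earlier answers, and receives some complete set of efficient solutions of $\min_{q\in Q}\sum_{e\in q}c_e$. For every $Q$ and all correct answers it must return a complete set of robust efficient solutions.
\end{de}

DSA with all enhancements from \cite{RSST}, including solution checking, is an interval algorithm.

\begin{theo}\label{theo_tau}
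Let $E$, $\delta$ and $\Gamma$ be given, with $\delta$ scaled to be integral, and let $S:=\max_i\sum_e\delta_{e,i}$.
\begin{enumerate}
\item Algorithm~\ref{alg_dsa} is correct for all $Q$ and $\nom$. Thus $\tau$ subproblems suffice.
\item One can add $k\lceil\log_2(4S+3)\rceil$ certain elements and choose $\nom$ and $Q$ such that every interval algorithm solves at least $\tau$ subproblems.
\item For fixed $k$, a piercing set of size at most $\min\{\Pi,(1+2k\ln(n+1))\tau\}$ can be computed in polynomial time.
\end{enumerate}
\end{theo}
\begin{proof}
1. Let $q$ be robust efficient and $\theta\in\Theta\cap B(q)$. Some $q'\in X^\theta$ has $g^\theta(q')\leq g^\theta(q)$. By Lemma~\ref{lemma_box}, $\zR(q')\leq g^\theta(q')\leq g^\theta(q)=\zR(q)$, so $\zR(q')=\zR(q)$. Hence the first step attains every robust non-dominated vector, and the second removes all other vectors.

\medskip
2. Give the elements of $E$ nominal cost zero. For each $i$ and $0\leq h<\lceil\log_2(4S+3)\rceil$ add a certain element of cost $2^{h-1}\unit_i$. With $H:=2S+1$, every half-integral $y\in[0,H]^k$ is the cost of a unique set of new elements. Write $(a,y)$ for the union of this set with $a\subseteq E$. Define
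\begin{align*}
 Q_0&:=\bigl\{\bigl(a,(H-f_i(a))\unit_i\bigr): a\subseteq E,\ i=1,\dots,k\bigr\},\\
 q^*&:=\Bigl(q,\ \sum_{i=1}^k\bigl(H-\tfrac12-f_i(q)\bigr)\unit_i\Bigr)\qquad\text{for }q\subseteq E.
\end{align*}
All entries of $\zR(q^*)$ equal $H-\frac12$, whereas the robust objective vector of each member of $Q_0$ has an entry $H$. So every correct output for $Q_0\cup\{q^*\}$ contains $q^*$.

Run an interval algorithm on $Q_0$. Say that a subproblem \emph{exposes} $q$ if no member of $Q_0$ dominates $q^*$ under its costs. If no subproblem exposes $q$, then all answers are also correct for $Q_0\cup\{q^*\}$. The algorithm would then return a subset of $Q_0$ for that instance too, which is wrong. Therefore every $q\subseteq E$ is exposed by some subproblem. It remains to show that the boxes of the sets exposed by one subproblem have a common point.

Let $c$ be the costs of this subproblem and $c_i(a):=\sum_{e\in a}c_{e,i}\in[0,S]$ for $a\subseteq E$. In every objective $j\neq i$, the solution $(a,(H-f_i(a))\unit_i)$ costs at most $S$, and $q^*$ costs at least $S+\frac12$. If $q$ is exposed, $q^*$ must be strictly cheaper in objective $i$, that is,
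\begin{equation}\label{eq_exposed}
 c_i(q)-f_i(q)-\tfrac12<c_i(a)-f_i(a)\qquad\text{for all }a\subseteq E\text{ and all }i.
\end{equation}
Suppose that two exposed sets $q,q'$ have disjoint boxes. After exchanging their names if necessary, there is an $i$ with
\[
 \alpha:=\bd^i\bigl(p^i_{\Gamma_i+1}(q)\bigr)>\bd^i\bigl(p^i_{\Gamma_i}(q')\bigr)=:\alpha'.
\]
The first $\Gamma_i+1$ elements of $q$ in order $i$ have interval length at least $\alpha$. Fewer than $\Gamma_i$ elements of $q'$ do. So one of these $\Gamma_i+1$ elements, say $e$, is not in $q'$, and
\[
 f_i(q\setminus\{e\})\geq f_i(q)+\alpha-\delta_{e,i},\qquad
 f_i(q'\cup\{e\})\geq f_i(q')-\alpha'+\delta_{e,i}.
\]
Add~\eqref{eq_exposed} for $q$ with $a=q\setminus\{e\}$ and for $q'$ with $a=q'\cup\{e\}$. The terms $c_i$ cancel, and we obtain $\alpha-\alpha'<1$. This contradicts the integrality of $\delta$. Hence the boxes intersect pairwise, and the entrywise maximum of their lower corners lies in all of them.

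\medskip
3. A box is determined by the $2k$ positions in~\eqref{eq_serve}, so there are at most $(n+1)^{2k}$ boxes. Whether $p^i_j(q)=x$ depends only on how many elements of $q$ have position less than $x$, and how many have position at most $x$, in order $i$. For a given tuple of $2k$ positions this gives $4k$ counts. Adding the elements of $E$ one at a time, we can list the at most $(n+1)^{4k}$ attainable count vectors. In this way we list all boxes in polynomial time.

Rounding each $\theta_i$ down to the nearest value $\bd^i(a)$ keeps $\theta$ in every box that contains it. So $\tau$ is the optimum of an explicit set cover problem with at most $(n+1)^k$ sets. For $N$ objects to be covered, the greedy algorithm is within a factor $1+\ln N$ of the optimum \cite{Chv79}. We return the smaller of its result and the grid.
\end{proof}

\subsubsection{Instances with equal or similar element orders}\label{sec_common}

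The linear bound of \cite{RSST} requires equal orders and $\Gamma_1=\dots=\Gamma_k$. We first drop the second requirement. Let $\gamma_1:=\min_i\Gamma_i$, and let $\gamma_{h+1}$ be the smallest $\Gamma_i\geq\gamma_h+2$, as long as there is one. This gives $\gamma_1<\dots<\gamma_r$, and every $\Gamma_i$ lies in exactly one pair $\{\gamma_h,\gamma_h+1\}$. Put $m_h:=\lceil(n-\gamma_h)/2\rceil$.

\begin{theo}\label{theo_common}
If all $k$ orders are equal, then
\[
 \tau\leq1+\sum_{j=1}^r\binom{m_j+j-1}{j}.
\]
Equality holds if the interval lengths of each objective are positive and pairwise different.
\end{theo}
\begin{proof}
We omit the index $i$ of the order. A \emph{signature} is an integer sequence $0\leq t_1\leq\dots\leq t_j\leq m_j-1$ of length $0\leq j\leq r$. The right-hand side counts the signatures.

Given $q$, let $j$ be the number of indices $h$ with $\gamma_h<|q|$, and let $t_h:=t_{\gamma_h}(q)$ for $h\leq j$. This is a signature, because $p_a(q)-a$ is non-decreasing for $a\leq|q|$. Lemma~\ref{lemma_round} gives a position vector that serves $q$ and depends only on the signature. This proves the inequality.

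Conversely, we assign a set $q$ to each signature. For $j=0$ take $q=\emptyset$. Otherwise put $\gamma_0:=-1$ and let $q$ consist of the $\gamma_j+1$ elements at the positions
\[
 p_a=a+2t_h\qquad\text{for }\gamma_{h-1}+1<a\leq\gamma_h+1,\quad h=1,\dots,j.
\]
These positions increase strictly and do not exceed $n$. Consider an objective $i$ with $\Gamma_i=\gamma_h$. For $h\leq j$, the $i$-th side of $B(q)$ is $[\bd^i(\gamma_h+2t_h+1),\bd^i(\gamma_h+2t_h)]$. For $h>j$ it is $\{0\}$, since $|q|<\gamma_h$. If the interval lengths are positive and pairwise different, different signatures therefore have disjoint boxes.
\end{proof}

For fixed $\Gamma$ the bound is $(1+o(1))(n/2)^r/r!$. If the $\Gamma_i$ take $\kappa$ different values, merging equal objectives as in \cite{RSST} gives $(1+o(1))(n/2)^\kappa$. Here $r\leq\kappa$, and $r=\lceil\kappa/2\rceil$ if the values are consecutive.

The bound remains linear in $n$ when the orders differ slightly.

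\begin{cor}\label{cor_near}
Suppose that all $\Gamma_i$ lie in $\{\gamma,\gamma+1\}$, where $\gamma\geq1$. If the position of each element in each order differs by at most $D$ from its position in order $1$, then
\[
 \tau\leq1+\left\lceil\frac{n-\gamma}{2}\right\rceil\bigl(2\lceil D/2\rceil+1\bigr)^{k-1}.
\]
\end{cor}
\begin{proof}
For $|q|>\gamma$ we have $|p^i_{\gamma+1}(q)-p^1_{\gamma+1}(q)|\leq D$, hence $|t^i_\gamma(q)-t^1_\gamma(q)|\leq\lceil D/2\rceil$. Now count the position vectors given by Lemma~\ref{lemma_round}.
\end{proof}

\subsubsection{Instances with arbitrary element orders}\label{sec_worst}

\begin{theo}\label{theo_worst}
Fix $k$ and $\Gamma$, and let $n\to\infty$.
\begin{enumerate}
\item If all $\Gamma_i=1$, then $\tau\leq(1+o(1))\,\Pi/k!$ for every $\delta$.
\item If some $\Gamma_i\leq2k-2$, then $\tau\leq\bigl(1-\frac1{22k}+o(1)\bigr)\Pi$ for every $\delta$.
\item If all $\Gamma_i\geq2k-1$, then $\tau\geq(1-o(1))\,\Pi$ for some $\delta$ with entries in $\{0,\dots,n+1\}$.
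\end{enumerate}
\end{theo}
\begin{proof}
Note that $\Pi=(1+o(1))(n/2)^k$.

\medskip
1. Cut each order into \emph{windows} of $\sigma:=\lceil n^{1/3}\rceil$ consecutive elements, the last window possibly being shorter. A \emph{block} is a choice of one window $J_i$ in each order $i$.

Select all position vectors in which some entry is $n+1$ or the first position of a window. There are $O(n^k/\sigma)$ of them. If none of them serves $q$, then there is a block such that, for each $i$, the first two elements of $q$ in order $i$ lie in $J_i$. There are $O(n(n/\sigma)^{k-2})$ blocks in which two windows share an element. We select all $O(n^{k-1}\sigma^2)$ position vectors in these blocks.

In any other block, let $S_i$ be the set of elements of $J_i$ that come after $J_j$ in order $j$ for all $j\neq i$. If $q$ belongs to this block, its first two elements in order $i$ lie in $S_i$. Indeed, they are not in $J_j$ and cannot precede the first element of $q$ in order $j$. So it suffices to let $l_i$ range over the positions of the second, fourth, \dots\ element of $S_i$. This gives at most $2^{-k}\prod_i|S_i|$ vectors.

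A tuple in $S_1\times\dots\times S_k$ has $k$ different entries, and its $i$-th entry is the first of them in order $i$. Hence the set of its entries determines the tuple and the block. The sum of $\prod_i|S_i|$ over these blocks is thus at most $\binom nk$, and $\tau\leq2^{-k}\binom nk+O(n^{k-1/3})$.

\medskip
2. Assume $\Gamma_1\leq2k-2$. For a grid point $l$ with $\Gamma_i+3\leq l_i\leq n-2$ for all $i$, let $J_i$ now be the set of the elements at positions $l_i-1,l_i,l_i+1$ of order $i$. Let $Z$ be the set of the last $\lfloor n/(4k)\rfloor$ elements of order $1$. Call $l$ \emph{spare} if $J_1\subseteq Z$ and the sets $Z,J_2,\dots,J_k$ are pairwise disjoint. In each order, an element lies in at most two of the possible sets $J_i$. Choosing $l_1,\dots,l_k$ in turn, we find at least
\[
 \Bigl(\frac{n}{8k}-O(1)\Bigr)\Bigl(\frac n2-\frac n{2k}-O(1)\Bigr)^{k-1}\geq\Bigl(\frac1{11k}-o(1)\Bigr)\Pi
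\]
spare points, since $(1-1/k)^{k-1}\geq\exp(-1)>4/11$.

Let a spare point $l$ serve $q$. Suppose that for every $i$ both positions in~\eqref{eq_serve} lie in $[l_i-1,l_i+1]$. Then $q$ has two elements in each of $J_2,\dots,J_k$. These $2k-2\geq\Gamma_1$ elements precede $J_1$ in order $1$, although the $\Gamma_1$-th element of $q$ lies in $J_1$. This is impossible. Hence $q$ is also served by one of the neighbouring grid points $l\pm2\unit_i$.

Neighbours differ in the parity of $\sum_i(l_i-\Gamma_i-1)/2$. We may therefore delete all spare points of one parity from the grid, and we choose the parity that has at least half of them.

\medskip
3. For each $i$ take a set $F_i$ of $\Gamma_i-1$ elements with interval lengths $(n+1)\unit_i$. The other $n'=n-O(1)$ elements get the interval lengths $(a,\dots,a)$ for $a=1,\dots,n'$.

Let $t\in\{1,\dots,\lfloor n'/2\rfloor\}^k$. Start with the elements for which $a\in\bigcup_i\{2t_i-1,2t_i\}$. At most $2k-2\leq\Gamma_i-1$ of them have interval length above $2t_i$ in objective $i$. For each $i$, add elements of $F_i$ until exactly $\Gamma_i-1$ elements do. The resulting set has the box $\prod_i[2t_i-1,2t_i]$. These $\lfloor n'/2\rfloor^k$ boxes are pairwise disjoint.
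\end{proof}

\subsection{Single subproblem approach}\label{sec_single}

For the interval lengths of Theorem~\ref{theo_worst}(3), Theorem~\ref{theo_tau}(2) adds only $O(k\log n)$ elements. So interval algorithms need $(1-o(1))(n/2)^k$ subproblems in the worst case. We now avoid this barrier by changing the ground set in a way that preserves, for example, the class of shortest path problems.

\subsubsection{One subproblem for general combinatorial problems}

\begin{de}
A \emph{bundle} is a non-empty finite set of new elements, and different bundles are disjoint. An \emph{expansion} $(E',Q')$ of $(E,Q)$ has $k$ bundles for each $e\in E$, some \emph{global} bundles, and $k$ further elements called \emph{blockers}. A \emph{lift} of $q\in Q$ consists of one arbitrary element from each global bundle and from each bundle of each $e\in q$. The family $Q'$ consists of all lifts and of the $k$ one-element sets formed by the blockers.
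\end{de}

The choices in different bundles are independent, so $Q'$ does not test anything about the worst case. That has to be done by $k$ sum objectives.

Our plan is as follows. For each objective a global bundle chooses a threshold position $l$. Each element of $q$ announces just enough leading digits of $l$ to decide whether its own position is at most $l$, and if so it pays its interval length. A few linear equations ensure that all announcements are true and that the right number of elements pay. These equations are then built into the objectives.

Three known devices enter. Forcing numbers to be equal through their sum and their sum of squares is the idea behind Behrend's construction \cite{Beh46}; Abboud et al.\ \cite{ABHS22} use such sets to enforce consistency in reductions to subset sum and bicriteria paths. Expressing an equation by opposite objectives is standard in hardness proofs; see, e.g., \cite{BEMM17}. B\"okler et al.\ \cite{BEMM17} also use two additional paths to dominate all unwanted solutions.

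Fix an integer $d\geq1$. Put $b:=\lceil(2n+1)^{1/d}\rceil\geq2$ and $\beta:=\lceil\log_2(n+1)\rceil$. For $x\in\{0,\dots,2n\}$ write $x^{(j)}:=\lfloor x/b^j\rfloor$, so that $x^{(0)}=x$ and $x^{(d)}=0$. Let $N_j:=\{0,\dots,\lfloor 2n/b^j\rfloor\}$ and $\mu(u):=(1,u,u^2)$.

Every bundle belongs to one objective $i$. Each of its elements has a scalar \emph{price} and a \emph{check vector} $(\chi_*,\chi_0,\dots,\chi_{d-1})\in\Z\times(\Z^3)^d$. Values that are not specified are zero. Objective $i$ has the following bundles.
\begin{itemize}
\item The global \emph{threshold bundle} has one element for each $l\in\{0,\dots,2n\}$, with
\[
 \chi_*=(l-n)^+-\Gamma_i,\qquad\chi_j=-n\,\mu(l^{(j)})\quad(0\leq j<d).
\]
\item Let $e\in E$ have position $p$ in order $i$. The bundle $A_{e,i}$ has one element for each pair $(j,u)$ with $0\leq j<d$ and $u\in N_j$ such that
\[
 \lfloor u/b\rfloor=p^{(j+1)}\qquad\text{and}\qquad\bigl(j=0\ \text{ or }\ u\neq p^{(j)}\bigr).
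\]
This element has $\chi_j=\mu(u)$. If $u\geq p^{(j)}$, it is called \emph{charged} and has $\chi_*=1$ and price $\nom_{e,i}+\delta_{e,i}$. Otherwise its price is $\nom_{e,i}$.
\item For $0\leq j<d$ and $0\leq h<\beta$ there is a global \emph{padding bundle}. It has one zero element and, for each $u\in N_j$, one element with $\chi_j=2^h\mu(u)$.
\end{itemize}
A lift is \emph{valid} if, for each $i$, the check vectors of its elements belonging to objective $i$ add up to zero. The sum of the prices of these elements is the $i$-th entry of its \emph{price vector}.

\begin{lemma}\label{lemma_valid}
Every $q\in Q$ has a valid lift, and every valid lift of $q$ has the price vector $\zR(q)$.
\end{lemma}
\begin{proof}
The objectives use disjoint bundles, so we may fix $i$.

To construct a valid lift, choose $l:=p^i_{\Gamma_i}(q)$ if $|q|\geq\Gamma_i$, and $l:=n+\Gamma_i-|q|$ otherwise. For $e\in q$ at position $p$, let $j\geq0$ be minimal with $l^{(j+1)}=p^{(j+1)}$. Then $j<d$ and $(j,l^{(j)})\in A_{e,i}$. We choose this element. Let $n_j\leq n$ be the number of chosen pairs with first entry $j$. In the padding bundle $(j,h)$ choose $u=l^{(j)}$ if $2^h$ occurs in the binary expansion of $n-n_j$, and the zero element otherwise. Since $n<2^\beta$, each $\chi_j$ adds up to zero.

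Next we observe, for an arbitrary $l\in\{0,\dots,2n\}$:
\begin{equation}\label{eq_charged}
 \text{an element }(j,l^{(j)})\text{ of }A_{e,i}\text{ is charged if and only if }p\leq l.
\end{equation}
Indeed, $l^{(j)}>p^{(j)}$ implies $l>p$, and $l^{(j)}<p^{(j)}$ implies $l<p$. Equality is allowed only for $j=0$, where it means $l=p$. For our choice of $l$, the number of charged elements is therefore $\min\{|q|,\Gamma_i\}=\Gamma_i-(l-n)^+$. So $\chi_*$ adds up to zero as well.

Now take any valid lift of $q$, and let $l$ be its choice in the threshold bundle. Fix $j$. The other contributions to $\chi_j$ have the form $\lambda_a\mu(u_a)$ with $\lambda_a>0$, and $\sum_a\lambda_a\mu(u_a)=n\,\mu(l^{(j)})$. The three entries of this equation give
\[
 \sum_a\lambda_a\bigl(u_a-l^{(j)}\bigr)^2=n(l^{(j)})^2-2n(l^{(j)})^2+n(l^{(j)})^2=0.
\]
Hence all $u_a$ equal $l^{(j)}$. By~\eqref{eq_charged}, exactly the elements of $q$ at positions up to $l$ are charged. The equation for $\chi_*$ says that there are $\Gamma_i-(l-n)^+$ of them. If $l\leq n$, they are the first $\Gamma_i$ elements of $q$. If $l>n$, they are all elements of $q$, and $|q|<\Gamma_i$. In both cases the prices add up to $\zR_i(q)$.
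\end{proof}

We now define the costs. Put
\[
 U:=1+\max_i\sum_{e\in E}\bigl(|\nom_{e,i}|+\delta_{e,i}\bigr),\qquad R:=13n^3,\qquad W:=R^{3d+1},\qquad K:=4kUW^2.
\]
A check vector with entries $x_0,\dots,x_{3d}$ has the \emph{code} $\sum_hx_hR^h$, which depends linearly on it. Let $\rho_i:=\unit_i-\unit_k$ for $i<k$, and $\rho_k:=W\rho_{k-1}$. An element belonging to objective $i$ gets the cost vector
\begin{equation}\label{eq_cost}
 (\text{its price})\cdot\unit_i+3U\cdot(\text{its code})\cdot\rho_i.
\end{equation}
The $i$-th blocker costs $2U$ in objective $i$ and $-K$ in all other objectives.

\begin{lemma}\label{lemma_cost}
A valid lift of $q$ has the cost vector $\zR(q)$, and all entries of this vector are below $U$. The cost vector of an invalid lift has an entry above $2U$. The costs of all lifts and of all bundle elements lie strictly between $-K$ and $K$.
\end{lemma}
\begin{proof}
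Consider a lift and the sum of its check vectors for objective $i$. In each $\chi_j$ the positive multiples of vectors $\mu(u)$ have total weight at most $n+2^\beta-1<3n$, and $u\leq2n$. Moreover $|\chi_*|\leq2n$. So all entries have absolute value at most $12n^3<R$, and the code $w_i$ of the sum satisfies $|w_i|<W$. If $w_i=0$, then the sum is zero, since its first non-zero entry would have to be divisible by $R$.

By~\eqref{eq_cost} the lift costs $y+3Uv$, where $y$ is its price vector and $v:=\sum_iw_i\rho_i\in\Z^k$. We have $|y_i|<U$ and $|v_i|\leq kW^2$ for all $i$. This gives the last claim for lifts, and the same estimates hold for single elements.

If the lift is valid, then $v=0$, and $y=\zR(q)$ by Lemma~\ref{lemma_valid}. Conversely, $v=0$ means $w_1=\dots=w_{k-2}=0$ and $w_{k-1}+Ww_k=0$. As $|w_{k-1}|<W$, all $w_i$ vanish and the lift is valid. For an invalid lift, $v$ is thus a non-zero integer vector whose entries add up to zero. Some entry has $v_i\geq1$, and then $y_i+3Uv_i>2U$.
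\end{proof}

\begin{algorithm}
\caption{Single subproblem algorithm}\label{alg_single}
\begin{algorithmic}[1]
\Require an instance $(E,Q,\nom,\delta,\Gamma)$ and an integer $d\geq1$
\Ensure a complete set of robust efficient solutions
\State Build the expansion $(E',Q')$ and its costs as described above.
\State Compute a complete set of efficient solutions of this deterministic problem.
\State Discard the blockers and replace each lift by the underlying set $q\in Q$.
\end{algorithmic}
\end{algorithm}

\begin{theo}\label{theo_single}
For every instance with $k\geq2$ objectives and every $d\geq1$, Algorithm~\ref{alg_single} finds a complete set of robust efficient solutions by solving one deterministic problem with $k$ sum objectives on an expansion of $(E,Q)$. This problem has the following properties.
\begin{enumerate}
\item Its non-dominated vectors are exactly the non-dominated vectors of $\min_{q\in Q}\zR(q)$ and the cost vectors of the $k$ blockers.
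\item It has at most $32\,k\,d\,n^{1+1/d}$ elements.
\item Its costs have absolute value at most $4k(13n^3)^{6d+2}\,U$, and they are integral if $\nom$ and $\delta$ are.
\end{enumerate}
The bundles and costs do not depend on $Q$. They can be computed in time polynomial in $d$ and the encoding length of $(\nom,\delta,\Gamma)$, also if $k$ is part of the input.
\end{theo}
\begin{proof}
We use Lemma~\ref{lemma_cost}. An invalid lift whose $i$-th cost exceeds $2U$ is dominated by the $i$-th blocker. The blockers do not dominate each other. No lift dominates a blocker, because a blocker has an entry $-K$. Neither a blocker nor an invalid lift dominates a valid lift, because they have an entry of at least $2U$.

So the efficient solutions are the blockers and those valid lifts that no valid lift dominates. By Lemmas~\ref{lemma_valid} and~\ref{lemma_cost}, the cost vectors of the valid lifts form the set $\zR(Q)$. This proves the first property and the correctness of the algorithm.

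For each objective, the bundles $A_{e,i}$ have at most $dbn$ elements in total. The threshold bundle and the blocker have $2n+2\leq2dbn$ elements. We have $\beta\leq n$, and also $\beta\leq db$ because $2^{db}\geq b^d>n$. So the padding bundles have at most
\[
 \beta\sum_{j=0}^{d-1}\Bigl(\frac{2n}{b^j}+2\Bigr)\leq\beta(4n+2d)\leq5dbn
\]
elements. Altogether $|E'|\leq8kdbn$, and $b\leq4n^{1/d}$ gives the second property. All costs are bounded by $K$ in absolute value, which is the third. The remaining claims are immediate from the construction.
\end{proof}

For fixed $d=\lceil1/\varepsilon\rceil$ the subproblem has $O(kn^{1+\varepsilon})$ elements, and integral costs grow by $O(\log(kn))$ bits. For $d=\lceil\log_2n\rceil$ it has $O(kn\log n)$ elements, and they grow by $O(\log^2n+\log k)$ bits.

\begin{remark}
For spanning trees and perfect matchings in multigraphs a weaker statement holds within the same problem class. Merge the $k$ bundles of an edge into at most $(db)^k$ parallel edges, one for each combination, and add up their costs. Realize each global bundle by parallel edges to a new leaf, or between two new nodes, respectively. Omit the blockers. For fixed $k$ and $d=\lceil k/\varepsilon\rceil$ the graph has $O(n^{1+\varepsilon})$ edges. By Lemmas~\ref{lemma_valid} and~\ref{lemma_cost}, its non-dominated vectors with all entries below $U$ are exactly the robust non-dominated vectors. Without the blockers, there may be many other non-dominated vectors.
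\end{remark}

\subsubsection{One subproblem for the shortest path problem}

\begin{cor}\label{cor_path}
Consider a $k$-objective shortest path problem with cardinality-constrained uncertainty and conservative costs. Let $N:=|E|$ if $G$ is acyclic, and $N:=|V|(|E|+1)$ otherwise. A complete set of robust efficient paths can be obtained from one deterministic $k$-objective shortest path problem. Its graph is acyclic with $O(kdN^{1+1/d})$ edges, and its costs are non-negative and at most $k^2N^{O(d)}U$. Up to a known translation, its non-dominated vectors are the robust non-dominated vectors and $k$ known vectors.
\end{cor}
\begin{proof}
Let $G$ be acyclic. Represent each bundle by parallel edges. Replace every edge $e$ by its $k$ bundles in series. Attach the global bundles in series at $t$, ending at a new node $t'$, and add the blockers as edges from $s$ to $t'$. The new graph is acyclic and its $s$--$t'$ paths form $Q'$. So Theorem~\ref{theo_single} applies.

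Delete isolated nodes, number the others in a topological order $\pi$, and add $K(\pi(v)-\pi(u))$ to every cost of each edge $(u,v)$. This makes the costs non-negative, keeps them within the stated bound, and translates the costs of all $s$--$t'$ paths by the same vector.

If $G$ has cycles, we first pass to the acyclic graph with nodes $(v,j)$ for $v\in V$ and $0\leq j<|V|$. It has a copy $((u,j),(v,j+1))$ of each edge $(u,v)$ with the same data, and certain edges $((t,j),(t,j+1))$ of cost zero. Every simple $s$--$t$ path of $G$ gives a path from $(s,0)$ to $(t,|V|-1)$ with the same value of $\zR$. Conversely, every such path gives a walk in $G$. Removing cycles from this walk increases neither the nominal costs nor the sums of the $\Gamma_i$ longest intervals. Hence both graphs have the same robust non-dominated vectors, and a complete set for the acyclic graph yields one for $G$.
\end{proof}

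\section{Comparison of the approaches}\label{sec_compare}

\subsection{Number, size and output of the subproblems}

Table~\ref{tab_compare} summarizes the four methods.

\begin{table}[h]
\centering\small
\begin{tabular}{lcccc}
\hline
Method & Subproblems & Objectives & Elements in each & Filtering\\
\hline
DSA \cite{RSST} & at most $\Pi$ & $k$ & $n$ & yes\\
Bottleneck approach \cite{RSST} & $1$ & $\sum_i(\Gamma_i+1)$ & $n$ & yes\\
Algorithm~\ref{alg_dsa} & $\tau\leq\Pi$ & $k$ & $n$ & yes\\
Algorithm~\ref{alg_single} & $1$ & $k$ & $O(kn^{1+\varepsilon})$ & no\\
\hline
\end{tabular}
\caption{The deterministic problems solved by each method.}\label{tab_compare}
\end{table}

\begin{example}
Let $n=4091$, the number of edges of the road network in \cite{RSST}. Take $\Gamma=(5,6)$ and a common order with positive, pairwise different interval lengths. Then $\Pi=2044^2=4\,177\,936$, whereas $\tau=2044$ by Theorem~\ref{theo_common}.
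\end{example}

A subproblem of DSA can also have a much larger output than the robust problem.

\begin{example}
Let $\Gamma=(1,1)$ and $H:=2^m+1$. Join $s$ to $t$ by a certain edge of cost $(H-1,H-1)$ and by a chain. The chain starts with two edges in series that have nominal cost zero and interval lengths $(H,H)$. It continues with $m$ pairs of parallel certain edges of costs $(2^j,0)$ and $(0,2^j)$, for $0\leq j<m$. The only robust non-dominated vector is $(H-1,H-1)$, so the subproblem of Algorithm~\ref{alg_single} has three non-dominated vectors. The first subproblem of DSA has $\theta=(H,H)$, and all $2^m$ paths along the chain give different non-dominated vectors in it.
\end{example}

\subsection{The single-source problem}

In the single-source problem, one efficient path is sought for every node and every non-dominated vector at that node. The algorithm of Martins \cite{Mar84} solves the deterministic version in time polynomial in the input and output size; see \cite{BEMM17}. Raith et al.\ \cite{RSST} ask whether the robust version has this property too. Corollary~\ref{cor_path} controls the output only at the target, and the answer is in fact negative. The proof adapts the argument of \cite{BEMM17} for deterministic $s$--$t$ paths. We use the uncertainty to keep the output small at all other nodes.

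\begin{theo}
Unless $\mathrm P=\mathrm{NP}$, the single-source shortest path problem with cardinality-constrained uncertainty cannot be solved in time polynomial in the input and output size. This holds already for acyclic graphs, $k=2$ and $\Gamma=(1,1)$.
\end{theo}
\begin{proof}
Let positive integers $a_1,\dots,a_m$ with sum $2A$ be an instance of the NP-complete partition problem, and put $H:=A+2$. The nodes are $s,v_0,\dots,v_m,t$. There are edges $(s,v_0)$ and $(v_m,t)$ with nominal cost zero and interval lengths $(H,H)$. All other edges are certain:
\begin{itemize}
\item two edges from $v_{j-1}$ to $v_j$ of costs $(a_j,0)$ and $(0,a_j)$, for $j=1,\dots,m$;
\item a shortcut from $s$ to $v_j$ of cost $(H-1,H-1)$, for $j=0,\dots,m$;
\item two direct edges from $s$ to $t$ of costs $(H+A+1,0)$ and $(0,H+A+1)$.
\end{itemize}
At each $v_j$ the only robust non-dominated vector is $(H-1,H-1)$. A path to $t$ that uses a shortcut has robust cost at least $2H-1=H+A+1$ in both objectives, so a direct edge dominates it. Every other path through $v_m$ has robust cost $(H+x,H+2A-x)$, where $x$ is a subset sum of the $a_j$. It is dominated by a direct edge if $x\neq A$, and it is non-dominated if $x=A$. The output therefore consists of at most $m+5$ paths, and three of them end at $t$ if and only if a partition exists.
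\end{proof}

\section{Conclusion}

We have improved the bound of Raith et al.\ on the number of deterministic subproblems in two ways. For subproblems on the original feasible set with costs from the intervals, the optimal number is the piercing number $\tau$. It can be smaller than the earlier bound by a power of $n$, but it is of order $n^k$ in the worst case. On an expansion of almost linear size, one subproblem with the same number of objectives suffices, and it returns the robust non-dominated vectors together with only $k$ others.

Several questions remain. The costs in Theorem~\ref{theo_single} are polynomially bounded for fixed $d$ but large, and we have not tested either algorithm computationally. We do not know whether $\tau$ can be computed exactly in polynomial time for fixed $k$. It would also be interesting to obtain the first property of Theorem~\ref{theo_single} within the classes of spanning tree and matching problems.

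\end{document}
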